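# Computational Limits of Variance Bounds and Randomization Tests for Network-Dependent Matched Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** After matching on a network, an analyst may know only the marginal distributions of the matched-set statistics and a graph of possible dependence among them. Dong and Lee (2026) bound the variance of their sum by maximizing each covariance separately. We determine how far this can be improved in polynomial time. For sets with a common marginal distribution, a semidefinite program comes within a factor $1/\gamma$ of the sharp bound, where $\gamma$ is the largest squared correlation that a set statistic can have with a normal variable. The factor is $\pi/2$ for pairs and tends to $\pi/3$ for large sets. Our main result is that every smaller constant factor is NP-hard to attain. This holds for every marginal with finite positive variance, even when degrees are at most an arbitrarily small power of the number $S$ of sets.

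We then allow arbitrary tests, for matched pairs and alternatives with independent signs of mean $\theta$. On every graph with neighborhoods of size at most $\Delta$, a polynomial-time test detects $\theta=S^{\varepsilon}(S^{-1/2}+\Delta/S)$. However, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time test that is valid on all graphs is nearly powerless at $\theta=S^{-\varepsilon}$ on some graphs where another valid test detects $\theta=S^{-1/2+\varepsilon}$.

## 1 Introduction

### 1.1 Dependence across matched sets

When treatment is autocorrelated on a network, matching can keep neighbors out of the same matched set, but neighbors in different sets still create dependence. Dong and Lee (2026) handle this without a model for the assignment mechanism. Their design fixes the null distribution of each set's Mann–Whitney statistic, and they replace the covariance of every two nearby sets by its Fréchet–Hoeffding upper bound.

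The adjustment can be large. Their Framingham Heart Study analysis has 371 matched sets and 25,503 possibly dependent pairs of sets. The naive $p$-value is about $10^{-8}$, and the $p$-value under their bound is $0.625$. It therefore matters how much of such a loss is unavoidable.

### 1.2 Challenges of sharpening the bounds

Each Fréchet–Hoeffding bound is attainable, but in general they cannot be attained together. For instance, a statistic cannot be perfectly correlated with two statistics that are independent of each other. The sharp variance bound is a maximum over joint distributions with prescribed marginals and exact independence constraints, and the number of unknowns is exponential in the number of sets.

One could also abandon variance bounds and let the data reveal the dependence. When the graph is dense, it is not clear how much can be learned in this way.

### 1.3 Our contribution

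First, we find the exact polynomial-time approximation threshold for the sharp variance bound, assuming $\mathrm{P}\ne\mathrm{NP}$. Theorem 1 gives a semidefinite bound that is never larger than that of Dong and Lee. Theorem 2, the main result, shows that its worst-case factor is optimal for every matched-set size.

Second, we study all tests for matched pairs against independent alternatives. Theorem 3 improves the detectable effect from order $\sqrt{\Delta/S}$ to $S^{-1/2}+\Delta/S$, up to a factor $S^\varepsilon$. Theorem 4 shows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, polynomial-time tests cannot uniformly beat this rate by a power of $S$, even among designs where nearly the independent-data rate is statistically attainable.

Section 2 reviews related work and sets up the model. Section 3 treats variance bounds, Section 4 treats general tests, and Section 5 discusses limitations. All proofs are in the Supplementary Materials.

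## 2 Background and problem set-up

### 2.1 Literature review

For sums with a dependency graph, Janson (2004) gives tail bounds in terms of the fractional chromatic number. Ross (2011), Janisch and Lehéricy (2024) and Janisch (2026) give normal approximations in terms of the degree. Aronow, Crawford and Zubizarreta (2016) estimate the variance consistently when degrees are bounded. They also use the bound that sets every permitted correlation to one, and they maximize their estimators over unobserved edges by integer programming. In our problem the graph is known and the maximization is over distributions.

The program in Theorem 1 is of the type introduced by Lovász (1979), and its analysis is the Gaussian projection argument behind the $2/\pi$ theorems of Rietz (1974) and Nesterov (1998). We regard that theorem as an adaptation of known ideas.

The closest lower bound is due to Briët, Regev and Saket (2017). They show that $2/\pi$ is the NP-hardness threshold for maximizing an arbitrary positive semidefinite form over sign vectors. Here the objective is fixed, the only input is an unweighted graph, and feasible distributions must satisfy exact independence constraints. We borrow their separation of large and small coefficients and combine it with a coloring construction in the style of Dinur, Mossel and Regev (2009). We know of no earlier approximation threshold for the sharp variance, or of a computational lower bound for valid testing with a known dependency graph.

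### 2.2 Notation and the null hypothesis

Consider a full matching into $S$ sets. Set $s$ has $n_s\ge2$ units, with either one treated unit or one control, and no tied outcomes. We test the sharp null hypothesis that no outcome depends on any treatment. Let $U_s$ be the Mann–Whitney statistic of set $s$. The centered statistic of Dong and Lee is
$$T=\sum_{s=1}^S W_s,\qquad W_s=\frac{U_s-(n_s-1)/2}{n_s+1}.$$

Let $H$ be the graph on $[S]=\{1,\dots,S\}$ that joins two sets when they contain units within network distance $\kappa$, the matching threshold. Let $\Delta$ be one plus its maximum degree. A *design* $\mathcal D$ consists of $H$ and the set sizes. Running times are measured in terms of the number of units.

### 2.3 Assumptions

Both conditions concern the null distribution given the matched design.

**Condition 1 (Known marginals).** Each $U_s$ is uniform on $\{0,\dots,n_s-1\}$.

**Condition 2 (Local dependence across sets).** If $I,I'\subseteq[S]$ are disjoint and no edge of $H$ joins them, then $(W_s)_{s\in I}$ and $(W_s)_{s\in I'}$ are independent.

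These are the two properties on which the variance bound of Dong and Lee rests. They argue for them from unit-level assumptions. Since conditioning on a design need not preserve independence, we assume them directly. Write $\mathcal P(\mathcal D)$ for the distributions satisfying both. Every such distribution can occur in their setting.

**Lemma 1.** *For every $\mathcal D$ and $P\in\mathcal P(\mathcal D)$, there are a network, a covariate, fixed outcomes and a treatment distribution with the following properties. All propensities equal $1/2$, and groups of units at distance greater than one have independent treatments. Given that each covariate class contains exactly one treated unit, dual-penalty matching with $\kappa=1$ returns $\mathcal D$, and $(W_s)$ has distribution $P$.*

## 3 Design-based variance bounds

### 3.1 A semidefinite bound

Let $F_s$ and $\sigma_s^2$ be the distribution and variance of $W_s$. Let $M_{sl}$ be the largest covariance of any coupling of $F_s$ and $F_l$. The bound of Dong and Lee and the sharp bound are, respectively,
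$$V_M=\sum_s\sigma_s^2+2\sum_{\{s,l\}\in H}M_{sl},\qquad V^*=\sup_{P\in\mathcal P(\mathcal D)}\operatorname{Var}_P(T).$$
Define $V_{\mathrm{SDP}}$ as the maximum of $\mathbf 1^\top\Sigma\mathbf 1$ over positive semidefinite matrices $\Sigma$ such that
$$\Sigma_{ss}=\sigma_s^2,\qquad \Sigma_{sl}\le M_{sl}\ \text{ on edges},\qquad \Sigma_{sl}=0\ \text{ on non-edges}.$$
It can be computed to any fixed relative accuracy in polynomial time. All three definitions make sense for arbitrary centered marginals with finite positive variances.

For such a distribution $F$, let $\gamma(F)$ be the largest squared correlation between a variable with distribution $F$ and a standard normal variable $G$. The maximum is attained by $F^{-1}(\Phi(G))$. For a matched set of size $m$ it equals
$$\gamma_m=\frac{12}{m^2-1}\Big\{\sum_{j=1}^{m-1}\phi\big(\Phi^{-1}(j/m)\big)\Big\}^2,$$
where $\phi$ and $\Phi$ are the normal density and distribution function. Thus $\gamma_2=2/\pi$, $\gamma_3\approx0.793$, $\gamma_4\approx0.856$, and $\gamma_m\to3/\pi$.

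**Theorem 1 (Accuracy of the semidefinite bound).** *With $\gamma=\min_s\gamma(F_s)$,*
$$\gamma V_{\mathrm{SDP}}\le V^*\le V_{\mathrm{SDP}}\le V_M .$$
*Under Condition 1, $\gamma\ge2/\pi$.*

### 3.2 Computational complexity of tighter bounds

**Theorem 2 (The factor $1/\gamma$ is optimal).** *Fix a centered distribution $F$ with finite positive variance, and fix $\varepsilon,\delta>0$. Let every marginal equal $F$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every graph with $\Delta\le S^\delta$, a number $V$ such that*
$$V^*\le V\le\{1/\gamma(F)-\varepsilon\}\,V^* .$$

For matched pairs the threshold is therefore exactly $\pi/2$. For normal marginals $V^*=V_{\mathrm{SDP}}$, whereas for every other marginal it is NP-hard to approximate $V^*$ arbitrarily well.

The proof produces graphs of two kinds that are NP-hard to tell apart. In the first kind, almost all sets fall into $k$ hidden cliques of equal size. Giving each clique a common value makes the variance about $S^2/k$, in units of the variance of $F$. In the second kind, the independence constraints force the contribution to the variance to pass through sums of many small terms. These sums are nearly normal, which costs the factor $\gamma(F)$. This second half uses only pairwise independence.

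The threshold carries over to critical values. Let $c^*_\alpha$ be the smallest $c$ with $P(T>c)\le\alpha$ for all $P\in\mathcal P(\mathcal D)$, and let $z=\Phi^{-1}(1-\alpha)$.

**Corollary 1.** *Fix $\alpha\in(0,1/2)$ and $m\ge2$. Consider designs with sets of size $m$ and $\Delta\le S^{1/5}$, as $S\to\infty$. The critical value $z\sqrt{V_{\mathrm{SDP}}}$ has uniform asymptotic level $\alpha$ and is at most $\{\gamma_m^{-1/2}+o(1)\}c^*_\alpha$. Unless $\mathrm P=\mathrm{NP}$, no critical value computed from the design in polynomial time has both properties with a smaller constant than $\gamma_m^{-1/2}$.*

### 3.3 Illustrative examples

Rescale matched pairs so that $W_s=\pm1$. If $H$ is a path on three vertices, then $V_M=7$ and $V_{\mathrm{SDP}}=3+2\sqrt2$. The sharp bound is $5$, because $\mathbb E[W_2(W_1+W_3)]\le\mathbb E|W_1+W_3|=1$, with equality when $W_2=W_1$.

If $H$ is bipartite and regular of degree $d\ge1$, then $V_M=(d+1)S$. The sum over either side has variance $S/2$, so $V_{\mathrm{SDP}}\le2S$. Equal signs along a perfect matching attain $2S$. The ratio $V_M/V^*$ is thus unbounded over designs, whereas $V_{\mathrm{SDP}}/V^*$ never exceeds $\pi/2$.

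## 4 Randomization-based inference beyond variance bounds

We now take all sets to be pairs. Let $X_s=1$ if the treated unit in pair $s$ has the larger outcome, and $X_s=-1$ otherwise. A test is any rule, possibly randomized, based on $H$ and $(X_s)$. Its *size* on a design is its largest rejection probability over $\mathcal P(\mathcal D)$.

We measure power against $Q_\theta$, under which the signs are independent with mean $\theta\in[0,1]$. This is the favorable situation in which treatment has an effect and the feared dependence is absent, although the analyst cannot assume so. On a regular graph, the test based on $V_M$ needs $\theta$ to be at least of order $\sqrt{\Delta/S}$.

### 4.1 An attainable detection rate

**Lemma 2.** *If the vertices of $H$ can be partitioned into $K$ cliques, every test of size $\alpha$ has power at most $(1+\theta)^K\alpha$ against $Q_\theta$.*

Also, $Q_0$ is a null distribution, and its total variation distance from $Q_\theta$ is at most $\theta\sqrt S$. On disjoint cliques of size $\Delta$, therefore, no test detects $\theta=o(S^{-1/2}+\Delta/S)$. The next theorem shows that no graph is much harder.

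**Theorem 3 (A test for every graph).** *For every $\varepsilon>0$, there is a polynomial-time test whose size tends to zero and whose power against $Q_\theta$ tends to one as $S\to\infty$. The convergence is uniform over all paired designs and all $\theta\ge S^\varepsilon(S^{-1/2}+\Delta/S)$.*

### 4.2 A gap between valid tests and computable valid tests

Lemma 2 is an obstruction only for graphs that are covered by few cliques. One might hope for an efficient procedure that does better whenever the graph allows it. The next theorem rules this out. Its hypothesis says that NP-hard problems have no randomized polynomial-time algorithms.

**Theorem 4 (Limits of polynomial-time tests).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\alpha,\varepsilon\in(0,1)$ and $\delta\in(1/2,1]$. Let $\varphi$ be a randomized polynomial-time test with size at most $\alpha$ on every paired design with $\Delta\le S^\delta$. There is a sequence of such designs, with $S\to\infty$, on which*

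1. *the power of $\varphi$ is at most $\alpha+\varepsilon$ for all $\theta\le S^{\delta-1-\varepsilon}$; and*
2. *another test has size tending to zero and power tending to one for all $\theta\ge S^{-1/2+\varepsilon}$.*

For $\delta=1$, the gap in the exponent is as large as possible. The second test performs almost as if the pairs were known to be independent, while $\varphi$ misses effects of size $S^{-\varepsilon}$. The second test is itself easy to evaluate. What is hard is to recognize the designs on which it is valid.

## 5 Discussion

The pairwise variance bound can be too large by a factor proportional to the degree. Semidefinite programming removes all of this excess except a constant determined by the matched-set size. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method improves that constant in the worst case.

These results have limits. The hard graphs in Theorem 2 have degrees that grow as a small power of $S$. The normal approximation holds there, but Dong and Lee state it for bounded degrees, and we have not determined the threshold for a fixed degree bound. Theorems 2 and 4 concern worst-case graphs and do not exclude better methods for particular networks. Theorems 3 and 4 concern pairs and independent alternatives, and the constants and running time in Theorem 3 grow quickly as $\varepsilon$ decreases. Finally, we have not evaluated $V_{\mathrm{SDP}}$ on the Framingham data, so we do not know whether it changes that study's conclusion.

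## References

Aronow, P. M., F. W. Crawford, and J. R. Zubizarreta (2016). Confidence intervals for means under constrained dependence. arXiv:1602.00359.

Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27.

Briët, J., O. Regev, and R. Saket (2017). Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing* 13. arXiv:1412.4413.

Chen, L. H. Y., L. Goldstein, and Q.-M. Shao (2011). *Normal Approximation by Stein's Method*. Springer.

Dinur, I., S. Khot, G. Kindler, D. Minzer, and M. Safra (2018). Towards a proof of the 2-to-1 games conjecture? *STOC*.

Dinur, I., E. Mossel, and O. Regev (2009). Conditional hardness for approximate coloring. *SIAM Journal on Computing* 39.

Dong, Z. and Y. Lee (2026). Network-constrained matching and randomization-based inference for causal effects. arXiv:2610.04102.

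Feige, U. and J. Kilian (1998). Zero knowledge and the chromatic number. *Journal of Computer and System Sciences* 57.

Janisch, M. (2026). A truncated-moment Berry–Esseen bound for dependency graphs. arXiv:2611.36519.

Janisch, M. and T. Lehéricy (2024). Berry–Esseen-type estimates for random variables with a sparse dependency graph. *Journal of Theoretical Probability* 37.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24.

Khot, S. (2002). Hardness results for coloring 3-colorable 3-uniform hypergraphs. *FOCS*.

Khot, S., D. Minzer, and M. Safra (2023). Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics* 198.

Khot, S. and O. Regev (2008). Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences* 74.

Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Transactions on Information Theory* 25.

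Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software* 9.

Rietz, R. E. (1974). A proof of the Grothendieck inequality. *Israel Journal of Mathematics* 19.

Ross, N. (2011). Fundamentals of Stein's method. *Probability Surveys* 8.

# Supplementary Materials

## S1 Proofs

### S1.1 Proof of Lemma 1

Give set $s$ its own $n_s$ units, with covariate value $s$ and distinct outcomes. Join two units exactly when their sets are adjacent in $H$. With one treated unit per set, $U_s$ determines the assignment in set $s$, so $P$ defines a random assignment $Z^0$. Let $Z^1$ be an independent vector of independent fair bits. In each set, use $Z^0$ if $Z^1$ treats exactly one unit of that set, and use $Z^1$ otherwise.

The resulting treatments are independent fair bits within each set, and the sets have dependency graph $H$. If a set meets both of two unit groups at distance greater than one, no adjacent set meets either group. Such shared sets are therefore independent of each other and of the remaining sets involved, and the two groups are independent.

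The conditioning event depends only on $Z^1$, and on that event the assignment is $Z^0$. Units of one set are nonadjacent, so the covariate classes form the unique feasible full matching of cost zero. $\square$

### S1.2 Proof of Theorem 1

The covariance matrix of any $P\in\mathcal P(\mathcal D)$ is feasible for the program. This gives $V^*\le V_{\mathrm{SDP}}$, and the entrywise constraints give $V_{\mathrm{SDP}}\le V_M$.

Let $\Sigma$ be feasible and put $a_s=\{\gamma/\gamma(F_s)\}^{1/2}\le1$. Let $R$ have unit diagonal and off-diagonal entries $a_sa_l\Sigma_{sl}/(\sigma_s\sigma_l)$. It is positive semidefinite and vanishes on non-edges. Take $G\sim\mathcal N(0,R)$ and $W_s=F_s^{-1}(\Phi(G_s))$. These variables have the required marginals and satisfy Condition 2.

Put $c_s=\mathbb E[W_sG_s]=\sigma_s\gamma(F_s)^{1/2}$. Since $\mathbb E[G_l\mid G_s]=R_{sl}G_s$, the residual $W_s-c_sG_s$ is uncorrelated with every $G_l$. Hence
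$$\operatorname{Var}(T)\ge c^\top Rc\ge\gamma\,\mathbf 1^\top\Sigma\mathbf 1 .$$

For the last claim, take independent standard normal variables $G_1,\dots,G_m$ with average $\bar G$. The rank of $G_1$ is uniform, and its covariance with $G_1-\bar G$ is $(m-1)/(2\sqrt\pi)$. The two variances are $(m^2-1)/12$ and $(m-1)/m$. Thus $\gamma_m\ge3m/\{\pi(m+1)\}\ge2/\pi$. $\square$

### S1.3 Auxiliary lemmas for Theorem 2

A *2-to-1 game* is a bipartite multigraph with a rational probability distribution on its edges. Each edge $e=(u,v)$ carries a map $\pi_e:[L]\to[L/2]$ under which every value has exactly two preimages. A labeling $a$ of the vertices satisfies $e$ if $\pi_e(a(u))=a(v)$. The *value* is the maximum, over labelings, of the probability that a random edge is satisfied. We write $\mathbb E_{e|u}$ and $\mathbb E_{e|v}$ for averages over an edge given one endpoint.

We use the 2-to-1 Games Theorem (Dinur et al., 2018; Khot, Minzer and Safra, 2023). It states that for every $\eta>0$ there is an $L$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

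**Lemma S1.** *For every integer $t\ge1$ and every $\zeta>0$, there is an $L$ for which it is NP-hard to distinguish the following cases.*

- *Yes: some labeling satisfies every edge at a fraction at least $1-\zeta$ of the left vertices.*
- *No: the value is at most $\zeta$.*

*This holds for games with three further properties.*

- *(a) The left endpoint of a random edge is uniform.*
- *(b) $\Pr_{e|u}\{\pi_e(i)=\pi_e(j)\}\le1/t$ for all $u$ and $i\ne j$.*
- *(c) Two independent edges at any right vertex share their left endpoint with probability at most $\zeta$.*

*Proof.* We apply three transformations. The first follows Khot and Regev (2008), and the second follows Khot (2002).

First, let a new left vertex consist of a random $u$ and $D$ independent edges at $u$. It has a copy of each of these edges, with equal probabilities. In the Yes case, all $D$ are satisfied with probability at least $1-D\eta$.

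In the No case, fix the right labels and let $p_u(i)$ be the probability that label $i$ satisfies a random edge at $u$. Then $\sum_ip_u(i)=2$ and $\mathbb E_u\max_ip_u(i)\le\eta$. Two independent edges at $u$ can thus be satisfied by one label with probability at most $\mathbb E_u\sum_ip_u(i)^2\le2\eta$. The mean square of the satisfied fraction at a new vertex is then at most $1/D+2\eta$, so the new value is at most $(1/D+2\eta)^{1/2}$.

Second, let a left vertex be a tuple of $t$ independent left vertices, labeled by a tuple of labels. An edge chooses a uniform position $j$ and an edge $e=(u_j,v)$. Its right endpoint is the tuple with $u_j$ replaced by $v$, and its map applies $\pi_e$ in position $j$ only. This map is 2-to-1. Distinct labels collide only if they differ in position $j$ alone, which gives (b). Fixing $j$ and the other vertices shows that the value does not increase. In the Yes case, the probability that a left vertex has an unsatisfied edge is at most $tD\eta$.

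Third, if there are $N$ left vertices, replace each one of probability $w$ by $\lceil Nw/\eta\rceil\lceil1/\zeta\rceil$ copies, and make all copies equally likely. This gives (a) and (c). It changes the left distribution by at most $\eta$ in total variation, so the two bounds change by at most $\eta$. Choose $D$ large and then $\eta$ small. All three transformations take polynomial time. $\square$

Give $[k]^L$ the uniform measure. For a function $f$ on it, let $\bar f$ be its mean and put $b^f_i(c)=\mathbb E[f(x)\mid x_i=c]-\bar f$. For arrays of this form, define
$$\langle b,b'\rangle=\sum_i\frac1k\sum_{c=1}^k b_i(c)b'_i(c),\qquad(\pi b)_r=\sum_{i:\pi(i)=r}b_i .$$
We use the same normalization for the norm of a single component. Then $\|b^f\|\le\|f\|_2$, and $\|\pi b\|^2\le2\|b\|^2$ for every 2-to-1 map $\pi$.

**Lemma S2.** *Let $\pi,\pi'$ both be the identity on $[L]$, or both be 2-to-1. For $k$ larger than an absolute constant, there is a coupling of uniform vectors $x,y\in[k]^L$ such that $x_i\ne y_j$ whenever $\pi(i)=\pi'(j)$, and for all $f,g$,*
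$$\Big|\mathbb E[f(x)g(y)]-\bar f\bar g+\tfrac1k\langle\pi b^f,\pi'b^g\rangle\Big|\le Ck^{-3/2}\|f\|_2\|g\|_2 .$$
*The constant $C$ is absolute, and in particular does not depend on $L$.*

*Proof.* First consider one block, so that $x,y\in[k]^d$ with $d\in\{1,2\}$. Let $N=\sum_{i,j}\mathbf 1\{x_i=y_j\}$, and let $|x|$ be the number of distinct entries of $x$. Under the product measure, put
$$w_{pq}=1/\Pr(N=0\mid |x|=p,\ |y|=q)=1+O(1/k).$$
By symmetry, conditioning further on $x$ alone or on $y$ alone does not change this probability. With $w=w_{|x||y|}$, the density $\rho=w\mathbf 1\{N=0\}$ therefore has uniform marginals. Write
$$\rho=w_{dd}-N+\mathcal E,\qquad \mathcal E=(w-w_{dd})-(w-1)N+w(N-1)_+ .$$

We bound the operator norms of the three terms of $\mathcal E$. Recall Schur's test: a kernel whose absolute row and column averages are at most $A$ and $A'$ has norm at most $\sqrt{AA'}$.

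- The first term is $O(1/k)$ and is supported on a set of measure at most $2/k$. Its Hilbert–Schmidt norm is $O(k^{-3/2})$.
- The row and column averages of $N$ equal $d^2/k$, so the second term has norm $O(k^{-2})$.
- The third term is at most $w\binom N2$, which involves at most six products of two distinct indicators. Each product has averages at most $k^{-2}$ in one direction and $k^{-1}$ in the other. The norm is $O(k^{-3/2})$.

For centered $f,g$, the product-measure expectation of $Nf(x)g(y)$ is $k^{-1}\langle\sum_ib_i^f,\sum_jb_j^g\rangle$. This proves the lemma for one block. It also shows that the operator with kernel $\rho$ has norm at most $C/k$ on centered functions.

In general, couple the blocks $\pi^{-1}(r)$ and $\pi'^{-1}(r)$ in this way, independently over $r$. Take the Hoeffding decompositions $f=\sum_Rf_R$ and $g=\sum_Rg_R$ over sets $R$ of blocks. Terms with different index sets have zero expected product. The empty set contributes $\bar f\bar g$, and the one-block result handles singletons. For $|R|\ge2$, the tensor product bound gives
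$$|\mathbb E[f_R(x)g_R(y)]|\le(C/k)^2\|f_R\|_2\|g_R\|_2 .$$
Sum the errors by the Cauchy–Schwarz inequality. $\square$

### S1.4 Proof of Theorem 2

Scale $F$ to have variance one, and write $\gamma=\gamma(F)$. Fix a large $k$, and take a game from Lemma S1 with $t=k^3$ and $\zeta=k^{-5}$.

**Step 1: The graph.** The vertices of $H$ are the pairs $(u,x)$, where $u$ is a left vertex and $x\in[k]^L$. Distinct vertices $(u,x)$ and $(u',y)$ are adjacent except in two cases:

- (N1) $u=u'$, and $x_i\ne y_i$ for all $i$.
- (N2) $u\ne u'$, and there are game edges $e=(u,v)$ and $e'=(u',v)$ such that $x_i\ne y_j$ whenever $\pi_e(i)=\pi_{e'}(j)$.

Since $k$ and $L$ are constants, $H$ can be built in polynomial time.

**Step 2: The Yes case.** Let $a$ be the promised labeling. For each $u$ whose edges are all satisfied, give $(u,x)$ the color $x_{a(u)}$. Neither (N1) nor (N2) can hold for two vertices of the same color. The colors thus form $k$ cliques, each of size at least $(1-\zeta)S/k$. Give each clique, and each uncolored vertex, its own independent draw from $F$. Condition 2 holds, and so
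$$V^*\ge(1-\zeta)^2S^2/k.\tag{S1}$$

**Step 3: Identities forced by independence.** In Steps 3–6, the game is a No instance and $F$ has finite support in $[-B,B]$. Implicit constants depend only on $F$. Let $(W_{u,x})$ have marginals $F$ and be pairwise independent on non-edges. An unsubscripted $\mathbb E$ refers to this distribution.

Regard $f_u(x)=W_{u,x}$ as a random function of $x$, and put $\mu_u=\bar f_u$ and $b_u=b^{f_u}$. Note that $\|b_u\|\le B$. Apply Lemma S2 to each realization, using the pairs of maps $(\mathrm{id},\mathrm{id})$, $(\pi_e,\pi_e)$ and $(\pi_e,\pi_{e'})$. The first two couplings are supported on (N1) and the third on (N2), so the expected products vanish. This gives
$$k\,\mathbb E\mu_u^2=\mathbb E\|b_u\|^2+O(k^{-1/2}),\tag{S2}$$
$$k\,\mathbb E\mu_u^2=\mathbb E\|\pi_eb_u\|^2+O(k^{-1/2}),\tag{S3}$$
$$k\,\mathbb E\mu_u\mu_{u'}=\mathbb E\langle\pi_eb_u,\pi_{e'}b_{u'}\rangle+O(k^{-1/2}).\tag{S4}$$
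Here $e=(u,v)$ is any edge, and $e'=(u',v)$ has $u'\ne u$.

When $u=u'$, both expectation terms in (S4) are $O(1)$, by (S2). By property (c), this case has probability at most $\zeta$. By property (a), $T/S=\mathbb E_u\mu_u$. Jensen's inequality and (S4) now yield
$$\frac{k\operatorname{Var}(T)}{S^2}\le k\,\mathbb E\,\mathbb E_v(\mathbb E_{e|v}\mu_u)^2=\mathbb E\,\mathbb E_v\big\|\mathbb E_{e|v}\pi_eb_u\big\|^2+O(k^{-1/2}).\tag{S5}$$

For each realization, let $I_u=\{i:\|b_{u,i}\|>1/k\}$. Write $b_u=h_u+r_u$, where $h_u$ keeps the components in $I_u$ and $r_u$ keeps the rest. Then
$$|I_u|\le B^2k^2,\qquad\sum_i\|h_{u,i}\|\le B^2k .$$

**Step 4: Large components contribute little.** Fix a realization. For two independent edges $e,e'$ at a random $v$, let $p$ be the probability that $\pi_e(I_u)$ meets $\pi_{e'}(I_{u'})$.

Label each $u$ by a uniform element of $I_u$. Label each $v$ by $\pi_{e'}(j)$, where $e'=(u',v)$ is a random edge at $v$ and $j$ is a fresh uniform element of $I_{u'}$. Use arbitrary labels when these sets are empty. The expected satisfied fraction is at least $p/(B^2k^2)^2$, so $p\le B^4k^4\zeta$.

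The inner product $\langle\pi_eh_u,\pi_{e'}h_{u'}\rangle$ is at most $2B^2$, and it vanishes unless the two projected sets meet. Hence
$$\mathbb E_v\big\|\mathbb E_{e|v}\pi_eh_u\big\|^2\le2B^2p=O(1/k).\tag{S6}$$

**Step 5: Projection preserves the size of the small components.** A 2-to-1 map can double a squared norm, and such a loss would destroy the constant. Identities (S2) and (S3) prevent it on average.

Fix $u$. For $i\ne j$, let $p_{ij}=\Pr_{e|u}\{\pi_e(i)=\pi_e(j)\}$, and define the symmetric form $Q(z,z')=\sum_{i\ne j}p_{ij}\langle z_i,z'_j\rangle$. Then
$$\mathbb E_{e|u}\|\pi_ez\|^2=\|z\|^2+Q(z,z).$$
Comparing (S2) with (S3) gives $\mathbb E\,Q(b_u,b_u)=O(k^{-1/2})$.

Each label collides with exactly one other, so $\sum_{j\ne i}p_{ij}=1$. Property (b) then gives $\sum_{j\ne i}p_{ij}^2\le k^{-3}$. By the Cauchy–Schwarz inequality,
$$|Q(b_u,b_u)-Q(r_u,r_u)|=|Q(h_u,b_u+r_u)|\le B^2k\cdot k^{-3/2}\cdot2B .$$
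It follows that
$$\mathbb E\,\mathbb E_{e|u}\|\pi_er_u\|^2=\mathbb E\|r_u\|^2+O(k^{-1/2}).\tag{S7}$$

**Step 6: Small components lose the factor $\gamma$.** Partition $[k]^L$ into the orbits $\{x+c\mathbf 1\bmod k:c\in[k]\}$. For fixed $u$, each orbit indexes $k$ pairwise independent variables, by (N1). By convexity, for any square-integrable $\psi$,
$$\operatorname{Var}\{\mathbb E_x\psi(W_{u,x})\}\le\operatorname{Var}_F(\psi)/k.\tag{S8}$$
Let $d_u$ be the total variation distance between $F$ and the distribution of $f_u(x)$ for uniform $x$. Applying (S8) to the indicators of the atoms of $F$ gives $\mathbb E\,d_u=O(k^{-1/2})$.

Now fix a realization. Put $\nu=\|r_u\|$ and $\lambda(x)=\sum_ir_{u,i}(x_i)$, so that $\nu^2=\mathbb E_x[f_u\lambda]=\mathbb E_x\lambda^2$. The summands of $\lambda$ are independent, centered, and bounded by $\sqrt k\,\|r_{u,i}\|\le k^{-1/2}$.

The $L^1$ Berry–Esseen theorem bounds the Wasserstein distance from $\lambda$ to $\mathcal N(0,\nu^2)$ by $\nu^{-2}$ times the sum of the third absolute moments (Chen, Goldstein and Shao, 2011, Chapter 4). We can therefore couple $x$ with a standard normal $G$ so that $\mathbb E_x|\lambda-\nu G|\le k^{-1/2}$. This is trivial if $\nu=0$. We can also couple $x$ with $\xi\sim F$ so that $\xi\ne f_u(x)$ with probability $d_u$. Letting $\mathbb E_x$ include this extra randomness,
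$$\nu^2\le\nu\,\mathbb E_x[f_uG]+Bk^{-1/2}\le\nu\big(\sqrt\gamma+2B\sqrt{d_u}\big)+Bk^{-1/2}.$$
Hence $\nu^2\le(\sqrt\gamma+2B\sqrt{d_u})^2+2Bk^{-1/2}$, and
$$\mathbb E\|r_u\|^2\le\gamma+O(k^{-1/4}).\tag{S9}$$

Insert $b_u=h_u+r_u$ in (S5) and use Minkowski's inequality. Bound the large part by (S6). Bound the small part by Jensen's inequality, (S7) and (S9). The result is
$$V^*\le\{\gamma+O(k^{-1/4})\}\,S^2/k.\tag{S10}$$

**Step 7: General marginals and small degrees.** For general $F$ and $\eta>0$, choose a finitely valued $\psi$ such that, for $\xi\sim F$, the variable $\psi(\xi)$ has mean zero and variance one, and $\|\xi-\psi(\xi)\|_2\le\eta$. Its correlation with any normal variable is at most $\sqrt\gamma+\eta$. Apply Steps 3–6 to $\psi(W_{u,x})$, and apply (S8) to the remainder. In the No case this gives
$$kV^*/S^2\le(\sqrt\gamma+2\eta)^2+o(1)\qquad\text{as }k\to\infty .$$

Choose $\eta$ small and then $k$ large. By (S1), any approximation with factor $1/\gamma-\varepsilon$ separates the Yes and No cases. Finally, $V^*$ is additive over disjoint unions. Taking $S^{\lceil1/\delta\rceil}$ copies of $H$ preserves the gap and meets the degree restriction. $\square$

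### S1.5 Proof of Corollary 1

We have $|W_s|\le1/2$ and $V^*\ge\sum_s\sigma_s^2\ge S/36$. Let $\sigma^2=\operatorname{Var}_P(T)$. By Ross (2011, Section 3.2), the Wasserstein distance from $T/\sigma$ to the standard normal is
$$O\big(\Delta^2S/\sigma^3+\Delta^{3/2}S^{1/2}/\sigma^2\big).$$
This tends to zero uniformly when $\sigma^2\ge S/\log S$. For smaller $\sigma^2$, Chebyshev's inequality shows that $T/\sqrt{V^*}$ tends to zero in probability.

It follows that $c^*_\alpha=\{1+o(1)\}z\sqrt{V^*}$. It also follows that a critical value $c$ has uniform asymptotic level $\alpha$ exactly when $c\ge\{1-o(1)\}z\sqrt{V^*}$. Theorem 1 gives the first claim. If $c$ achieved a smaller constant, a fixed multiple of $c^2$ would approximate $V^*$ on all large designs within a constant below $1/\gamma_m$, contrary to Theorem 2. $\square$

### S1.6 Proof of Lemma 2

We use a rare compensating event, as in Bahadur and Savage (1956). Independently in each clique, draw independent signs of mean $\theta$ with probability $1/(1+\theta)$, and otherwise set all signs to $-1$. Every sign has mean zero, and Condition 2 holds. The resulting null distribution $P$ satisfies $P\ge(1+\theta)^{-K}Q_\theta$. $\square$

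### S1.7 Proof of Theorem 3

As in Stein's method, we pair each $X_s$ with a function of its non-neighbors. Put
$$\ell_0=\lceil\sqrt S\rceil+\Delta,\qquad\ell=\lceil S^{\varepsilon/3}\rceil\ell_0,\qquad J=\lceil3/\varepsilon\rceil,$$
so that $S(\Delta/\ell)^J\le1$. We may take $\varepsilon$ rational. Constants depend only on $\varepsilon$.

**Step 1: Tree polynomials.** For $y\in[-2,2]^S$, let $y^{(s)}$ be $y$ with the coordinates of $s$ and its neighbors set to zero. Write $D_sp(y)=p(y)-p(y^{(s)})$. For a rooted tree $\tau$ whose root has subtrees $\tau_1,\dots,\tau_m$, define recursively
$$p_\tau(y)=\sum_sy_s\prod_{j=1}^mD_sp_{\tau_j}(y).$$
The one-vertex tree gives $\sum_sy_s$.

Let $d=|\tau|$ be the number of vertices. By induction, $p_\tau$ is the sum of $y_{s_1}\cdots y_{s_d}$ over a set of ordered tuples, each of which spans a connected subgraph of $H$. Indeed, $D_s$ retains exactly the tuples that contain $s$ or a neighbor of $s$. Only $O(\Delta^{d-1})$ connected tuples contain a given vertex. For trees of bounded size, therefore,
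$$|p_\tau|\le CS\Delta^{d-1},\qquad|D_sp_\tau|\le C\Delta^d.\tag{S11}$$

**Step 2: A deterministic inequality.** Let $\mathcal T$ be the set of rooted trees with at most $J$ vertices. Put $q_\tau=p_\tau/\ell^{|\tau|}$ and $q=(q_\tau)_{\tau\in\mathcal T}$. Fix a $C^J$ function $\psi:\mathbb R\to[0,1]$, piecewise polynomial with rational coefficients, that equals one on $[-1,1]$ and zero outside $[-2,2]$. Define
$$\Psi(q)=\prod_{\tau\in\mathcal T}\psi(q_\tau),\qquad g_s(y)=\Psi\{q(y^{(s)})\}.$$
We claim that, for every $y\in[-2,2]^S$,
$$\Big|\sum_sy_sg_s(y)\Big|\le C\ell.\tag{S12}$$

Expand $\Psi$ about $q(y)$ through order $J-1$. By (S11), the increments $-D_sq_\tau$ are $O(\Delta/\ell)$, so the remainders contribute $O\{S(\Delta/\ell)^J\}=O(1)$ in total. Each of the boundedly many other terms is a constant times
$$\partial_{\tau_1}\cdots\partial_{\tau_m}\Psi\{q(y)\}\sum_sy_s\prod_{j=1}^mD_sq_{\tau_j}(y)=\partial_{\tau_1}\cdots\partial_{\tau_m}\Psi\{q(y)\}\cdot\ell\,q_\tau(y),$$
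where $\tau$ has subtrees $\tau_1,\dots,\tau_m$. If $\tau\in\mathcal T$, the derivative vanishes unless $|q_\tau(y)|\le2$. Otherwise $|\tau|>J$, and (S11) gives $\ell|q_\tau|\le CS(\Delta/\ell)^J\le C$. This proves (S12).

**Step 3: The test and its size.** Let $\mathcal A$ be the set of multiples of $\ell_0/S$ in $[S^\varepsilon\ell_0/(4S),1]$. Reject when
$$A(X)=\frac1S\sum_{a\in\mathcal A}\sum_sg_s(X-a\mathbf 1)\ge\frac12 .$$
This can be evaluated in polynomial time.

Under the null, $X_s$ is centered and independent of $g_s(X-a\mathbf 1)$. Therefore
$$\frac{S^\varepsilon\ell_0}{4}\,\mathbb EA(X)\le\mathbb E\sum_{a,s}a\,g_s(X-a\mathbf 1)=-\mathbb E\sum_a\sum_s(X_s-a)\,g_s(X-a\mathbf 1).$$
By the cutoff for the one-vertex tree, the inner sum vanishes unless $|\sum_sX_s-aS|\le2\ell+2\Delta$. This leaves $O(\ell/\ell_0)$ values of $a$, each contributing $O(\ell)$ by (S12). Thus $\mathbb EA(X)=O(S^{-\varepsilon/3})$, and Markov's inequality gives size $O(S^{-\varepsilon/3})$.

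**Step 4: Power.** For large $S$ and any $\theta$ in the stated range, there is an $a\in\mathcal A$ with $|\theta-a|\le\ell_0/S$. Under $Q_\theta$, the coordinates of $y=X-a\mathbf 1$ are independent and bounded, with $|\mathbb Ey_s|\le\ell_0/S$.

Expand $\mathbb E\,p_\tau(y^{(s)})^2$ over tuples of length $2d$. Consider tuples in which $j$ indices occur once and $j'$ indices occur more than once, so that $j+2j'\le2d$. Their total contribution is at most
$$CS^{j+j'}(\ell_0/S)^j\le C\ell_0^{2d}.$$
Markov's inequality gives $Q_\theta\{g_s(y)\ne1\}=O(S^{-2\varepsilon/3})$ for every $s$. Applying it again to the fraction of such $s$ shows that $A(X)\ge1/2$ with probability $1-O(S^{-2\varepsilon/3})$. $\square$

### S1.8 Proof of Theorem 4

We use the following theorem of Feige and Kilian (1998). For every $\eta>0$, it is NP-hard under randomized polynomial-time reductions to distinguish $n$-vertex graphs with chromatic number at most $n^\eta$ (Yes) from those with independence number at most $n^\eta$ (No). Take $\eta=\varepsilon/4$, and let $\Gamma$ be such a graph on $[n]$, with $n\ge16$.

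**Step 1: The design.** Put $r=\lceil4/\varepsilon\rceil$ and $r'=\lfloor\delta r\rfloor$. Index the pairs by $[n]^r$, so that $S=n^r$. For $j\le r-r'$, let $\Gamma_j$ be the complete graph on $[n]$. For larger $j$, let $\Gamma_j=\Gamma$.

If distinct indices $s,l$ first differ in position $j$, make them *nonadjacent* in $H$ exactly when $\{s_j,l_j\}$ is an edge of $\Gamma_j$. Adjacent indices share their first $r-r'$ entries, so $\Delta\le n^{r'}\le S^\delta$.

**Step 2: In the Yes case, every valid test is weak.** Fix the first $r-r'$ entries, and fix a color class of $\Gamma$ for each remaining entry. The resulting indices form a clique of $H$. This partitions $H$ into
$$K\le n^{r-r'+\eta r'}\le S^{1-\delta+\varepsilon/2}$$
cliques. By Lemma 2, the power of $\varphi$ is at most $\alpha\exp(S^{-\varepsilon/2})$ for all $\theta\le S^{\delta-1-\varepsilon}$.

**Step 3: In the No case, a powerful valid test exists.** A *block* is the set of indices with a given prefix. A block of size $n^h$, with $h\ge1$, has $n$ children. Two children are *separated* if their last prefix entries are adjacent in the relevant $\Gamma_j$. No edge of $H$ joins separated children.

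Put $\lambda=2\sqrt{\log S}$. Call a block *good* if every block $B$ contained in it, including itself, satisfies $\sum_{s\in B}X_s\ge-\lambda\sqrt{|B|}$. Call a child *active* if all siblings separated from it are good. Define
$$R(\{s\})=X_s,\qquad R(B)=\sum_{\text{active children }B'\text{ of }B}R(B').$$
Let $R$ be the value on the whole index set, and reject when $R\ge S^{1/2+\varepsilon}/2$.

Unrolling the recursion gives $R=\sum_sX_sg_s$, where $g_s$ indicates that every proper block containing $s$ is active. The indicator $g_s$ depends only on non-neighbors of $s$. Thus $\mathbb ER=0$ under every null distribution.

We claim that $R(B)\ge-2\lambda n^{(h+1)/2}$ whenever $|B|=n^h$. This is clear for $h=0$. On a good block, $R$ equals the sum of the signs, so the active good children of $B$ contribute at least $-n\lambda n^{(h-1)/2}$. Two active children that are not good cannot be separated. Such children therefore form an independent set of $\Gamma_j$, and there are at most $n^\eta\le\sqrt n/2$ of them. By induction, they contribute at least $-(\sqrt n/2)\cdot2\lambda n^{h/2}$. Adding the two contributions proves the claim.

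Hence $R\ge-2\lambda\sqrt{nS}$ always. Markov's inequality, applied to $R+2\lambda\sqrt{nS}$, bounds the size by $4\lambda\sqrt n\,S^{-\varepsilon}$. This tends to zero because $n\le S^{\varepsilon/4}$.

There are at most $2S$ blocks. Under $Q_\theta$, Hoeffding's inequality shows that all of them are good with probability at least $1-2/S$. On that event $R=\sum_sX_s$. The power therefore tends to one, uniformly over $\theta\ge S^{-1/2+\varepsilon}$.

**Step 4: Conclusion.** Let $\beta(\Gamma)$ be the largest power of $\varphi$ on this design over $0\le\theta\le S^{\delta-1-\varepsilon}$. Power is Lipschitz in $\theta$ with constant at most $S$. Simulating $\varphi$ on a grid of polynomial size therefore estimates $\beta(\Gamma)$ within $\varepsilon/4$, with high probability, in polynomial time.

By Step 2, $\beta(\Gamma)\le\alpha+\varepsilon/4$ for all large Yes instances. If $\beta(\Gamma)>\alpha+\varepsilon$ held for all but finitely many No instances, the simulation would distinguish the two cases, giving $\mathrm{NP}\subseteq\mathrm{BPP}$. So infinitely many No instances have $\beta(\Gamma)\le\alpha+\varepsilon$. Their designs satisfy the first claim, and by Step 3 they satisfy the second. $\square$
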